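# AN ADAPTIVE ESTIMATOR OF THE DENSITY OF COMPONENTS OF A MIXTURE WHOSE CONCENTRATIONS ARE OBSERVED WITH ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a mixture with varying concentrations in which the concentrations are observed only with additive errors. The errors are i.i.d., centered, of bounded variance, and independent of all other variables; their distribution is unknown. The components are uniformly linearly independent, and their mean concentrations are bounded away from zero. Let $\lambda$ be the least eigenvalue of the normalized Gram matrix of the true concentrations. For any fixed number of components, uniformly consistent estimation under the condition $\lambda\ge\lambda_0$ is possible if $\lambda_0>1/4$. It is impossible if $\lambda_0\le1/4$ and errors of total variance $1/4$ are allowed. For $1/4<\lambda_0<1$, the minimax risk for the distribution functions is $N^{-1/2}\exp\{\Theta(\ln N/\ln\ln N)\}$. Above the threshold, an adaptive wavelet estimator of compactly supported Besov densities ($s>1/p$) converges at the same rate as the threshold estimator that knows the concentrations. The upper bounds also hold locally uniformly on an open dense set of distributions of concentrations, with no restriction on $\lambda$.

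*2020 Mathematics Subject Classification.* Primary 62G07; Secondary 62C20, 60E10, 42C40.

*Key words and phrases.* Mixture with varying concentrations, measurement error, identifiability, minimax rate, wavelets, adaptive estimator.

## 1. Introduction

In a mixture with varying concentrations, each observation has its own mixing probabilities:
$$
\mathsf P\{\xi_n\le x\mid w_n\}=w_n^1H_1(x)+\dots+w_n^MH_M(x),\qquad n=1,\dots,N. \tag{1}
$$
Here $M\ge2$ is fixed, $H=(H_1,\dots,H_M)^T$ is the vector of unknown distribution functions of the components, and the vector of concentrations $w_n$ belongs to the simplex $\Delta=\{w\in\mathbb R^M: w^m\ge0,\ \sum_m w^m=1\}$.

The standard estimators of $H_m$ and of its density $p_m$ use the weights $\Gamma^{-1}w_n$, where $\Gamma$ is the Gram matrix of the concentrations [11, 13]. Pokhyl'ko [14] constructed a wavelet estimator of $p_m$ that needs neither the smoothness nor the supremum of the densities. It does need the exact concentrations. If they are replaced by noisy values, the Gram matrix is inflated by the covariance matrix of the noise, and the estimator is in general inconsistent.

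We determine when the exact concentrations can be dispensed with. We observe only the pairs $(v_n,\xi_n)$, where
$$v_n=w_n+\varepsilon_n ,$$
and we assume that

(i) the triples $(w_n,\xi_n,\varepsilon_n)$ are independent and (1) holds; the $w_n$ may be random or nonrandom;

(ii) the errors $\varepsilon_n\in\mathbb R^M$ have a common distribution, $\varepsilon_n$ is independent of $(w_n,\xi_n)$, $\mathsf E\varepsilon_n=0$, and $\mathsf E|\varepsilon_n|^2\le\sigma^2$;

(iii) the components are linearly independent: $\sup_x|\langle u,H(x)\rangle|\ge\kappa|u|$ for all $u\in\mathbb R^M$, where $\kappa>0$.

The distribution of the errors and the numbers $\sigma,\kappa$ are unknown. There are no repeated measurements, instruments, or labelled observations.

A probability measure on $\Delta$ is called a *design*. The design of the sample is $\mu=N^{-1}\sum_n\operatorname{Law}(w_n)$. Put
$$
\bar\mu=\int w\,d\mu,\qquad \Gamma_\mu=\int ww^T\,d\mu,\qquad D_\mu=\operatorname{diag}\bar\mu .
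$$
A design is *nondegenerate* if $\det\Gamma_\mu>0$. In this case $\lambda(\mu)$ denotes the least eigenvalue of $D_\mu^{-1}\Gamma_\mu$; otherwise $\lambda(\mu)=0$. We have $\lambda(\mu)\le1$, with equality for pure samples from all the components. When the concentrations are known, the usual condition is $\lambda(\mu)>0$.

In Section 2 we describe the pairs of designs that the observations can fail to distinguish, and we prove that one member of every such pair has $\lambda\le1/4$.

In Section 3 we estimate $H$ in the uniform metric over the designs with $\lambda(\mu)\ge\lambda_0$ and $\min_m\bar\mu^m\ge\delta$, where $\delta$ and $\kappa$ are small enough. If $\sigma\ge1/2$, then *uniformly consistent estimation is possible if and only if $\lambda_0>1/4$*, whatever the value of $M$. For $1/4<\lambda_0<1$ and any $\sigma>0$, the minimax risk lies between $\rho_N(c)$ and $\rho_N(C)$ for some $0<c<C$, where
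$$
\rho_N(c)=N^{-1/2}e^{c\ell_N},\qquad \ell_N=\frac{\ln N}{\ln\ln N}.
$$
We also obtain a criterion of estimability for any compact set of nondegenerate designs, and an estimator that works on an open dense set of designs.

In Section 4 we show that, under the conditions of these upper bounds, compactly supported Besov densities with $s>1/p$ can be estimated adaptively at the rate obtained in [14] for known concentrations and in [5] for pure samples. Examples are given in Section 5.

For a fixed $x$, relation (1) is a linear regression with errors in the regressors. The identification theorems of Reiersøl [15], Schennach and Hu [16], and Ben-Moshe [1] require the equation error to be independent of the regressors. This fails here because the response is an indicator. Mixtures with completely unknown weights are studied in [6, 10] for grouped samples, under anchor or irreducibility conditions on the components. We impose no such conditions.

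The closest work is that of Gassiat, Le Corff, and Lehéricy [7] on deconvolution with unknown noise. For i.i.d. concentrations and light-tailed components, their theorem identifies our model under a hypothesis that excludes all multiple complex zeros of the Laplace transform of $\mu$. We borrow from [7] the use of complex zeros and the elimination of the noise by cross-multiplication. The continuation of characteristic functions by polynomials follows Meister [12]. A nearly parametric upper bound in another problem with unknown noise is proved in [3]. Our threshold theorem makes no assumption on the zeros, and the threshold itself arises from the multiple ones.

Throughout, $\langle u,z\rangle=\sum_mu^mz^m$, without conjugation, $|\cdot|$ is the Euclidean norm, $e^m$ are the basis vectors, $\mathbf 1=(1,\dots,1)^T$, and $V=\{x\in\mathbb R^M:\langle\mathbf 1,x\rangle=0\}$. The designs form a compact space in the Kantorovich metric. For a set $\mathcal M$ of designs, $\mathcal P_N(\mathcal M,\sigma,\kappa)$ is the class of models satisfying (i)–(iii) with $\mu\in\mathcal M$. The letters $c,C$ denote positive constants that do not depend on $N$, and $2^j\simeq y$ means $2^j\le y<2^{j+1}$.

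## 2. Equivalent designs: the threshold 1/4

Let $L_\mu(z)=\int e^{\langle z,w\rangle}d\mu$, $z\in\mathbb C^M$. This entire function and its derivatives depend continuously on $\mu$, uniformly on bounded sets. Note that $\langle\mathbf 1,\nabla L_\mu\rangle=L_\mu$.

Let $\mu$ be nondegenerate. We call a design $\nu$ *equivalent* to $\mu$, and write $\nu\sim\mu$, if $\bar\nu=\bar\mu$ and there is a real matrix $A$ such that
$$
L_\nu\nabla L_\mu=L_\mu A\nabla L_\nu\quad\text{on }\mathbb C^M. \tag{2}
$$
For independent $w,w'$ with laws $\mu,\nu$, this is the constant regression relation $\mathsf E(w-Aw'\mid w+w')=0$, of the kind studied in [9].

On $\mathbb R^M$, equality (2) reads $\nabla\ln L_\mu=A\nabla\ln L_\nu$. Its value and derivative at zero give $\bar\mu=A\bar\nu$ and $\Sigma_\mu=A\Sigma_\nu$, where $\Sigma$ denotes the covariance matrix. Hence $\Gamma_\mu=A\Gamma_\nu$. Thus $\nu$ is nondegenerate, $A=\Gamma_\mu\Gamma_\nu^{-1}$, and the relation is symmetric. Moreover $A=I$ only if $\nu=\mu$.

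**Theorem 2.1.** *Let $\nu\sim\mu$ and $\nu\ne\mu$. Then there are two models satisfying (i)–(iii), with $\sigma=1$ and some $\kappa>0$, that have designs $\mu$ and $\nu$, different vectors of components, and the same distribution of the observations. The components can be chosen to have smooth compactly supported densities.*

**Theorem 2.2.** *If $\nu\sim\mu$ and $\nu\ne\mu$, then $\min\{\lambda(\mu),\lambda(\nu)\}\le1/4$.*

At a zero of $L_\mu$, the gradient $\nabla L_\mu$ belongs to the complexification $V_{\mathbb C}$ of $V$. We call $\mu$ *regular* if these gradients span $V_{\mathbb C}$. For $M=2$ this means that the Laplace transform of $w^1$ has at least one simple zero.

**Theorem 2.3.** *Regular designs are nondegenerate and form an open dense set. If $\mu$ is regular, $\nu\sim\mu$, and $\nu\ne\mu$, then $\operatorname{tr}\Gamma_\nu>\operatorname{tr}\Gamma_\mu$.*

The proofs use two classical facts about entire functions (see [2]).

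**Proposition 2.1.** *The Laplace transform of a nonconstant bounded random variable has infinitely many zeros.*

Indeed, otherwise Hadamard's theorem represents it as $P(\zeta)e^{b\zeta}$ with a real polynomial $P$ and a real $b$. Boundedness on the imaginary axis then forces $P$ to be constant. The zeros are nonreal and come in conjugate pairs.

**Proposition 2.2** (Bernstein). *If $g$ is entire of exponential type at most $\tau$ and $|g|\le1$ on $\mathbb R$, then $|g''|\le\tau^2$ on $\mathbb R$.*

**Lemma 2.1.** *Let $\nu\sim\mu$, and let $w,w'$ have laws $\mu,\nu$. There is a decomposition $V=\bigoplus_lE_l$ into nonzero subspaces with the following properties. The components $X_l\in E_l$ of $w-\bar\mu$ are independent, and so are the components $Y_l\in E_l$ of $w'-\bar\mu$. The Laplace transforms $F_l$ of $X_l$ and $G_l$ of $Y_l$ satisfy*
$$
F_l^{\,k_l'}=G_l^{\,k_l} \tag{3}
$$
*with coprime positive integers $k_l,k_l'$. In particular, $\operatorname{Cov}Y_l=(k'_l/k_l)\operatorname{Cov}X_l$. On every complex line where $F_l\not\equiv0$, the multiplicities of the zeros of $F_l$ are divisible by $k_l$.*

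*Proof.* The operators $\Sigma_\mu,\Sigma_\nu$ are positive definite on $V$. Hence $A|_V=\Sigma_\mu\Sigma_\nu^{-1}$ is diagonalizable with positive eigenvalues. Let $c_l$ be its distinct eigenvalues and $E_l$ its eigenspaces.

In coordinates adapted to this decomposition, the cumulant generating functions $K$ and $\widetilde K$ of $w-\bar\mu$ and $w'-\bar\mu$ satisfy $\nabla_lK=c_l\nabla_l\widetilde K$. Equality of mixed derivatives gives $(c_l-c_r)\nabla_l\nabla_r\widetilde K=0$. Both functions therefore split into sums over the blocks, which proves independence. Also $\ln F_l=c_l\ln G_l$ for real arguments.

Take a real $u$ such that $\langle u,X_l\rangle$ is nonconstant, and put $f(\zeta)=F_l(\zeta u)$, $g(\zeta)=G_l(\zeta u)$. Then $f'/f=c_l\,g'/g$ on $\mathbb C$. Comparing residues at a zero of $f$, we see that $c_l$ is rational. Write $c_l=k_l/k_l'$ in lowest terms. Then (3) holds by analytic continuation, and the remaining assertions follow. □

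**Lemma 2.2.** *Let $\mathsf EZ=0$ and $-a\le Z\le b$. If the multiplicities of all zeros of the Laplace transform of $Z$ are divisible by $k$, then $\operatorname{Var}Z\le ab/k$.*

*Proof.* The characteristic function of $Z-(b-a)/2$ equals $g^k$, where $g$ is entire and $g(0)=1$. We have $|g(t)|\le\exp\{(a+b)|\operatorname{Im}t|/(2k)\}$. By Proposition 2.2,
$$
\frac{\operatorname{Var}Z}{k}+\frac{(b-a)^2}{4k^2}=-g''(0)\le\frac{(a+b)^2}{4k^2}.\qquad\square
$$

*Proof of Theorem 2.1.* Let $h=(h_1,\dots,h_M)^T$ consist of smooth densities with disjoint compact supports, and let $\bar h$ be their average. Put $\mathbf p=(1-\eta)\bar h\mathbf 1+\eta h$. Since
$$A^T\mathbf 1=\Gamma_\nu^{-1}\Gamma_\mu\mathbf 1=\Gamma_\nu^{-1}\bar\nu=\mathbf 1,$$
for small $\eta>0$ both $\mathbf p$ and $A^T\mathbf p$ are vectors of linearly independent densities. They are different because $A\neq I$. Let $H$ correspond to $\mathbf p$.

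Take independent $w,w'$ with laws $\mu,\nu$. Both models have i.i.d. observations. The first has concentrations $w$, error $w'-\bar\mu$, and components $H$. The second has concentrations $w'$, error $w-\bar\mu$, and components $A^TH$. In both, $\mathsf E|\varepsilon|^2\le1$. Up to the common factor $e^{-i\langle t,\bar\mu\rangle}$, the expectation $\mathsf Ee^{i\langle t,v\rangle}\mathbb 1\{\xi\le x\}$ equals
$$
L_\nu(it)\langle H(x),\nabla L_\mu(it)\rangle\quad\text{and}\quad L_\mu(it)\langle A^TH(x),\nabla L_\nu(it)\rangle,
$$
respectively. These coincide by (2). □

*Proof of Theorem 2.2.* Since $\nu\ne\mu$, we have $k_l\ne k'_l$ for some $l$ in Lemma 2.1. Interchanging $\mu$ and $\nu$ if necessary, assume that $k=k_l>k'=k_l'$. By independence, $\bar\mu+X_l=\mathsf E(w\mid X_l)\in\Delta$ almost surely.

Equip $\mathbb R^M$ with the scalar product $[x,y]=\sum_mx^my^m/\bar\mu^m$ and its norm $\|\cdot\|$. Let $\Pi$ be the corresponding orthogonal projection onto $E_l$. Then $\Pi\bar\mu=0$, because $E_l\subset V$. Choose $m$ maximizing $R=\|\Pi e^m\|$, and put $\theta=\Pi e^m/R$.

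The vector $X_l=\Pi(\bar\mu+X_l)$ is a convex combination of $\Pi e^1,\dots,\Pi e^M$, so $[\theta,X_l]\le R$. On the other hand,
$$
[\theta,X_l]=\frac{X_l^m}{R\,\bar\mu^m}\ge-\frac1R .
$$
Lemmas 2.1 and 2.2 give $\operatorname{Var}[\theta,X_l]\le1/k$, whence
$$
\operatorname{Var}[\theta,Y_l]\le\frac{k'}{k^2}\le\frac{k-1}{k^2}\le\frac14 .
$$

Let $\langle u,\cdot\rangle$ be the linear functional that equals $[\theta,\cdot]$ on $E_l$ and vanishes on $\bar\mu$ and on the other $E_r$. Then $\langle u,w'\rangle=[\theta,Y_l]$, so $u^T\Gamma_\nu u\le1/4$. Since $\langle u,\theta\rangle=1=\|\theta\|$, the Cauchy–Schwarz inequality gives $u^TD_\nu u\ge1$. Hence $\lambda(\nu)\le1/4$. □

*Proof of Theorem 2.3.* Let $\mu$ be regular. If $\langle u,w\rangle=0$ almost surely, then $\langle u,\nabla L_\mu\rangle\equiv0$. So $u$ is a multiple of $\mathbf 1$, and therefore $u=0$. Thus $\mu$ is nondegenerate.

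By Hurwitz's theorem on a transversal line, a zero with nonzero gradient persists under small perturbations of $\mu$, with nearly the same gradient. Thus regularity is an open condition.

To prove density, it suffices to approximate a design $\mu\ge\eta U$, where $U$ is the uniform distribution on $\Delta$ and $\eta>0$. Fix $u\in V\setminus\{0\}$ and distinct zeros $\zeta_1,\dots,\zeta_{M-1}$ of $L_\mu(\zeta u)$ in the upper half-plane. The constant $1$ and the real and imaginary parts of the functions $w^me^{\zeta_l\langle u,w\rangle}$ are linearly independent on $\Delta$, since the exponents $0,\zeta_l,\bar\zeta_l$ are distinct. Hence, for a basis $b_1,\dots,b_{M-1}$ of $V$, there is a bounded real function $g$ with
$$
\int g\,dU=0,\qquad\int we^{\zeta_l\langle u,w\rangle}g\,dU=b_l .
$$
For small $s$, the measure $\mu+sgU$ is a design. Its Laplace transform vanishes at $\zeta_lu$ and has gradient $\nabla L_\mu(\zeta_lu)+sb_l$ there. These gradients are linearly independent for all but finitely many $s$.

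Finally, let $\mu$ be regular and $\nu\sim\mu$. We have $L_\mu(z)=e^{\langle z,\bar\mu\rangle}\prod_rF_r(z)$. At a zero of $F_r$, the gradient of $L_\mu$ is a multiple of $\nabla F_r\in(E_r)_{\mathbb C}$, and it vanishes if $k_r\ge2$. Regularity therefore forces $k_r=1$ for all $r$. Then $\Sigma_\nu=\sum_rk_r'\operatorname{Cov}X_r$ has a larger trace than $\Sigma_\mu$, unless all $k'_r=1$, that is, unless $\nu=\mu$. □

## 3. Convergence in the uniform metric

Put $\tau_N=N^{-1/2}\ln^2N$ and
$$
\hat a=\frac1N\sum_nv_n\mathbb 1\{|v_n|\le\sqrt N\},\qquad
\hat\Psi(t,x)=\frac1N\sum_ne^{i\langle t,v_n\rangle}\mathbb 1\{\xi_n\le x\}.
$$
Let $\|\cdot\|_*$ be the norm of $L_2([-\frac12,\frac12]^M)$ in the variable $t$. For a design $\nu$ and a vector $g\in\{0,1/N,\dots,1\}^M$, set
$$
d(\nu,g,x)=\bigl\|\hat\Psi(t,x)L_\nu(it)-\hat\Psi(t,\infty)\langle g,\nabla L_\nu(it)\rangle\bigr\|_* .
$$
Fix a finite $1/N$-net in the space of designs. A member $\nu$ of the net is *admissible* if
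$$
|\bar\nu-\hat a|\le\tau_N\quad\text{and}\quad\sup_x\min_gd(\nu,g,x)\le\tau_N .
$$
Let $J$ be a real function on the space of designs that is continuous at every nondegenerate design. Let $\hat\nu$ minimize $J$ over the admissible designs, and put
$$
\hat H(x)=\arg\min_gd(\hat\nu,g,x). \tag{4}
$$
Ties are broken in a fixed order, and $\hat H=0$ if no design is admissible.

We say that $J$ *selects* a set $\mathcal M$ if $J(\nu)>J(\mu)$ whenever $\mu\in\mathcal M$, $\nu\sim\mu$, and $\nu\ne\mu$.

**Theorem 3.1.** *Let $J$ select a compact set $\mathcal M$ of nondegenerate designs. For all $\sigma,\kappa>0$ there are $C,c,N_0$ such that, for $N\ge N_0$ and every model in $\mathcal P_N(\mathcal M,\sigma,\kappa)$,*
$$
\mathsf P\Bigl\{\sup_x|\hat H(x)-H(x)|>\rho_N(C)\Bigr\}\le e^{-c\ln^2N}.
$$
*This applies in each of the following cases:*

(a) *$J=-\lambda$ and $\mathcal M=\mathcal M(\lambda_0,\delta)=\{\mu:\lambda(\mu)\ge\lambda_0,\ \min_m\bar\mu^m\ge\delta\}$, where $\lambda_0>1/4$ and $\delta>0$;*

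(b) *$J(\nu)=\operatorname{tr}\Gamma_\nu$ and $\mathcal M$ is a compact set of regular designs;*

(c) *$J=\operatorname{dist}(\cdot,\mathcal M)$ and $\mathcal M$ is a compact set of nondegenerate designs that contains no two distinct equivalent designs.*

**Remark 3.1.** In cases (a) and (b) the estimator does not depend on $\mathcal M$, $\sigma$, or $\kappa$. By case (c) and Theorem 2.1, a compact set of nondegenerate designs admits uniformly consistent estimators for all $\sigma,\kappa>0$ if and only if it contains no two distinct equivalent designs.

**Theorem 3.2** (Threshold and minimax rate). *Let $0<\lambda_0<1$, $0<\delta\le1/(4M)$, and $0<\kappa\le1/(4\sqrt M)$. Put*
$$
\mathcal R_N=\inf_{\tilde H}\ \sup_{\mathcal P_N(\mathcal M(\lambda_0,\delta),\sigma,\kappa)}\mathsf E\sup_x|\tilde H(x)-H(x)|,
$$
*where the infimum is taken over all estimators.*

(a) *If $\lambda_0\le1/4$ and $\sigma\ge1/2$, then $\inf_N\mathcal R_N>0$.*

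(b) *If $\lambda_0>1/4$ and $\sigma>0$, then $\rho_N(c)\le\mathcal R_N\le\rho_N(C)$ for some $0<c<C$ and all large $N$.*

**Remark 3.2.** The rate in (b) is slower than $N^{-1/2}\ln^bN$ for every $b$, but faster than $N^{-\alpha}$ for every $\alpha<1/2$. The latter fact is why the errors do not affect the rate of density estimation.

We need three lemmas. The third shows that a small change of the design cannot compensate for a small change of the components, because numbers of zeros are integers.

**Lemma 3.1.** *Let the pairs $(h_n,\xi_n)$ be independent, where $h_n$ takes values in the unit ball of a separable Hilbert space. Put*
$$
Z=\sup_{x\le\infty}\Bigl\|\frac1N\sum_n\bigl(h_n\mathbb 1\{\xi_n\le x\}-\mathsf Eh_n\mathbb 1\{\xi_n\le x\}\bigr)\Bigr\|.
$$
*Then $\mathsf P\{Z>4N^{-1/2}+y\}\le e^{-Ny^2/2}$ for $y>0$.*

*Proof.* Symmetrize with independent random signs and order the terms by the values of $\xi_n$. Doob's $L_2$ inequality, applied conditionally on the data, gives $\mathsf EZ\le4N^{-1/2}$. Changing one pair changes $Z$ by at most $2/N$, so the bounded differences inequality completes the proof. □

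**Lemma 3.2.** *Let $F$ be entire on $\mathbb C^M$, with $|F(z)|\le Be^{2|z|}$ and $\|F(i\,\cdot)\|_{L_2([-r,r]^M)}\le B\tau_N$. Then for every $R$ we have $\sup_{|z|\le R}|F(z)|\le\rho_N(C)$ for $N\ge N_0$, where $C$ and $N_0$ depend only on $B,r,R,M$.*

*Proof.* We may assume $R\ge r\sqrt M$. Let $k=\lceil\ell_N\rceil$, and let $P$ be the Taylor polynomial of $F$ of degree $k-1$. By Cauchy's inequalities, the homogeneous term of degree $h$ is at most $B(2eR/h)^h$ for $|z|\le R$. Thus, on this ball and for large $N$,
$$|F-P|\le2B(2eR/k)^k=N^{-1+o(1)}.$$
Consequently the $L_2$ norm of $P(i\,\cdot)$ on the cube is at most $C\tau_N$. Expand $P(i\,\cdot)$ in products of orthonormal Legendre polynomials of $[-r,r]$. There are at most $k^M$ terms, and each product is bounded by $C^k$ on the complex ball of radius $R$. Hence $|P|\le C^k\tau_N$ there, with a larger $C$. □

**Lemma 3.3.** *Every nondegenerate design $\mu_0$ has a neighborhood $\mathcal U$ and constants $R,C$ such that, for all $\mu,\nu\in\mathcal U$ and all real matrices $A$,*
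$$
\|A-I\|\le C\beta,\qquad\text{where }\ \beta=|\bar\mu-\bar\nu|+\sup_{|z|\le R}|L_\nu\nabla L_\mu-L_\mu A\nabla L_\nu| .
$$

*Proof.* Write $L=L_{\mu_0}$. Consider a circle $\gamma=\{z+\zeta e:|\zeta|=r\}$, $z,e\in\mathbb C^M$, on which $L$ has no zeros. For $\nu$ near $\mu_0$, put
$$
I_\gamma(\nu)=\frac1{2\pi i}\oint_{|\zeta|=r}\frac{\nabla L_\nu}{L_\nu}(z+\zeta e)\,d\zeta .
$$
This vector is continuous in $\nu$. By the argument principle, $\langle e,I_\gamma(\nu)\rangle$ is an integer, so it is constant near $\mu_0$. If $\gamma$ lies in the ball of radius $R$, then $|I_\gamma(\mu)-AI_\gamma(\nu)|\le C\beta$ for $\mu,\nu$ near $\mu_0$. Using also the point $z=0$ in the definition of $\beta$, we obtain
$$
|\langle e,(A-I)I_\gamma(\nu)\rangle|\le C\beta,\qquad|(A-I)\bar\nu|\le\beta. \tag{5}
$$

We claim that a real matrix $B$ vanishes if $B\bar\mu_0=0$ and $\langle e,BI_\gamma(\mu_0)\rangle=0$ for all such circles. We use the following standard facts [4]. Near a smooth point $z$ of its zero set, $L=gf^k$, where $f,g$ are holomorphic, $g(z)\ne0$, and $\nabla f(z)\ne0$. The remaining zeros form an analytic set of codimension at least two, and holomorphic functions extend across such sets.

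If $\langle e,\nabla f(z)\rangle\ne0$ and $r$ is small, then $I_\gamma(\mu_0)=k\nabla f(z)/\langle e,\nabla f(z)\rangle$. Varying $e$, we get $B\nabla f(z)=0$ at every smooth point. Let $b$ be a row of $B$. Then $\langle b,\nabla f\rangle$ vanishes on $\{f=0\}$ and is therefore divisible by $f$. So $\langle b,\nabla L\rangle/L$ is holomorphic near the smooth points, and hence entire. It follows that $\zeta\mapsto L(\zeta b)$ has no zeros. By Proposition 2.1, $\langle b,w\rangle$ is $\mu_0$-almost surely equal to its mean $\langle b,\bar\mu_0\rangle=0$. Nondegeneracy gives $b=0$, which proves the claim.

Since the space of matrices is finite-dimensional, finitely many circles already make the linear map
$$
B\mapsto\bigl(B\bar\nu,\ (\langle e,BI_\gamma(\nu)\rangle)_\gamma\bigr)
$$
injective at $\nu=\mu_0$. By continuity, this map is uniformly bounded below for $\nu$ near $\mu_0$. It remains to apply (5). □

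*Proof of Theorem 3.1.* The selection property holds in case (a) by Theorem 2.2, in case (b) by Theorem 2.3, and in case (c) by definition. The set in (a) is compact, since it is given by $\Gamma_\mu\ge\lambda_0D_\mu$ and $\min_m\bar\mu^m\ge\delta$.

*Step 1: the fitted equation.* Let $\varphi_\varepsilon$ be the characteristic function of the errors. By (1) and (ii),
$$
\Psi(t,x):=\mathsf E\hat\Psi(t,x)=\varphi_\varepsilon(t)\langle H(x),\nabla L_\mu(it)\rangle,\qquad\Psi(t,\infty)=\varphi_\varepsilon(t)L_\mu(it).
$$
Let $\Omega_N$ be the event that $|\hat a-\bar\mu|\le\tau_N/4$ and $\sup_{x\le\infty}\|\hat\Psi-\Psi\|_*\le\tau_N/4$. We have $\mathsf E|v_n|^2\le1+\sigma^2$, so the bias of $\hat a$ is at most $(1+\sigma^2)N^{-1/2}$. Bernstein's inequality for sums and Lemma 3.1 give $\mathsf P(\Omega_N)\ge1-e^{-c\ln^2N}$ for large $N$. From now on we argue on $\Omega_N$, with $N$ large.

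Put
$$
F_{\nu,g,x}=L_\nu\langle H(x),\nabla L_\mu\rangle-L_\mu\langle g,\nabla L_\nu\rangle .
$$
Since $|L_\nu(it)|\le1$ and $|\langle g,\nabla L_\nu(it)\rangle|\le1$,
$$
\bigl|\,d(\nu,g,x)-\|\varphi_\varepsilon(t)F_{\nu,g,x}(it)\|_*\bigr|\le\tau_N/2. \tag{6}
$$
Let $\mu^*$ be the member of the net nearest to $\mu$. If $g$ is the grid point nearest to $H(x)$, then $F_{\mu^*,g,x}(it)=O(1/N)$ on the cube. So $\mu^*$ is admissible, and $J(\hat\nu)\le J(\mu^*)$.

Write $F_x=F_{\hat\nu,\hat H(x),x}$. We have $|F_x(z)|\le2e^{2|z|}$, and $|\varphi_\varepsilon(t)|\ge1-\sigma^2|t|^2/2\ge1/2$ on a small fixed cube. By (6) and Lemma 3.2, for every $R$,
$$
\sup_x\sup_{|z|\le R}|F_x(z)|\le\rho_N(C_R). \tag{7}
$$
By (iii), we can choose $x_1,\dots,x_M$ successively so that each $H(x_l)$ is at distance at least $\kappa/2$ from the span of the preceding ones. The matrix $\mathbf H$ with rows $H(x_l)^T$ then has $|\det\mathbf H|\ge(\kappa/2)^M$, so its inverse is bounded. Let $\mathbf G$ have rows $\hat H(x_l)^T$, and put $A=\mathbf H^{-1}\mathbf G$. Then $\|A\|\le C$, and the function
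$$
\Phi=L_{\hat\nu}\nabla L_\mu-L_\mu A\nabla L_{\hat\nu}=\mathbf H^{-1}(F_{x_1},\dots,F_{x_M})^T
$$
also satisfies a bound of the form (7). Furthermore, the means of $\hat\nu$ and $\mu$ differ by at most $2\tau_N$.

*Step 2: consistency.* The distance between $\hat\nu$ and $\mu$ tends to zero uniformly over the models and over $\Omega_N$. Otherwise, along a sequence of models and outcomes with $N\to\infty$, we would have $\mu\to\mu_0\in\mathcal M$, $\hat\nu\to\nu_0\ne\mu_0$, and $A\to A_0$. Step 1 gives $\bar\nu_0=\bar\mu_0$ and equality (2) in the limit. Thus $\nu_0\sim\mu_0$, and in particular $\nu_0$ is nondegenerate. By continuity, $J(\nu_0)\le J(\mu_0)$, which contradicts the selection property.

*Step 3: the rate.* Cover $\mathcal M$ by finitely many balls whose doubles are neighborhoods as in Lemma 3.3. By Step 2, $\mu$ and $\hat\nu$ lie in a common such neighborhood. Hence $\|A-I\|\le\rho_N(C)$. Next,
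$$
F_x-\langle H(x),\Phi\rangle=L_\mu\,\langle A^TH(x)-\hat H(x),\nabla L_{\hat\nu}\rangle ,
$$
and $|L_\mu(z)|\ge1/2$ for $|z|\le1/3$. Divide by $L_\mu$ and estimate the gradient at zero by Cauchy's inequality. This gives
$$
\sup_x|\Gamma_{\hat\nu}(A^TH(x)-\hat H(x))|\le\rho_N(C).
$$
By Step 2, $\Gamma_{\hat\nu}^{-1}$ is bounded, and the theorem follows. □

*Proof of Theorem 3.2.* Let $p_m$ be a smooth density supported in $(m-1,m)$, and let $H$ be the corresponding vector of distribution functions. The function $\langle u,H\rangle$ takes all partial sums of the coordinates of $u$ as values. So (iii) holds with the constant $1/(2\sqrt M)$. All models below have i.i.d. observations.

(a) Let $\zeta,\zeta'$ be independent and uniform on $\{e^1,\dots,e^M\}$, and let $a=\mathbf 1/M$. In the first model the components are $H$, and
$$
w=\frac{\zeta+a}2,\qquad\varepsilon=\frac{\zeta'-a}2,\qquad v=\frac{\zeta+\zeta'}2 .
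$$
Here $\lambda=1/4$ and $\mathsf E|\varepsilon|^2\le1/4$. By symmetry $\mathsf E(\zeta\mid v)=v$, so
$$
\mathsf P\{\xi\le x\mid v\}=\langle v,G(x)\rangle,\qquad G=\tfrac12\bigl(H+\langle a,H\rangle\mathbf 1\bigr).
$$
The observations therefore have the same distribution as in the model with $w=(\zeta+\zeta')/2$, $\varepsilon=0$, and components $G\ne H$. That model has $\lambda=1/2$ and satisfies (iii) with the constant $1/(4\sqrt M)$. This proves (a).

(b) The upper bound follows from Theorem 3.1, because $\hat H$ is bounded. For the lower bound we construct a design that imitates a fractional convolution power of another one.

Put $d=M-1$, and use the first $d$ coordinates on $V$ and on the hyperplane containing $\Delta$. Let $\mathcal F$ denote the Fourier transform on $\mathbb R^d$. Put $k=\lfloor\ell_N/(16d)\rfloor$, so that $k^{dk}\le N^{1/16}$ for large $N$.

*Step 1: the errors.* Choose an even density $g$ on $\mathbb R^d$ with the following properties: $g(y)\asymp\prod_l(1+|y_l|)^{-4}$; $\mathcal Fg$ vanishes outside some cube $[-a,a]^d$; and the corresponding $V$-valued error has $\mathsf E|\varepsilon|^2\le\sigma^2/2$. A rescaled product of densities proportional to $\operatorname{sinc}^4(y-\pi/4)+\operatorname{sinc}^4(y+\pi/4)$ will do, where $\operatorname{sinc}y=y^{-1}\sin y$.

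Fix $b\in(0,1)$ with $e^{db}\le3/2$, and put
$$
\mathcal D=\{t\in\mathbb C^d:|\operatorname{Re}t_l|<a+2,\ |\operatorname{Im}t_l|<b\ \text{ for all }l\}.
$$
We will use the following fact.

(∗) If $S$ is holomorphic on $\mathcal D$ and $|S|\le B$ there, then $S\,\mathcal Fg$ is the Fourier transform of a function bounded in modulus by $CBg$.

Indeed, multiply $S$ by a smooth cutoff equal to one on $[-a,a]^d$ and supported in $[-a-1,a+1]^d$. By Cauchy's inequalities and integration by parts, the inverse transform of the product is bounded by $CBg$. It remains to note that $g*g\le Cg$.

*Step 2: the first design.* The design with mass $3/4$ at $e^M$ and mass $1/(4d)$ at each other vertex is an interior point of $\mathcal M(\lambda_0,\delta)$. Move its atoms slightly into the interior of $\Delta$, and take the heaviest atom as the origin. Mix this design, with a small fixed weight $\vartheta$, with the uniform distribution on the grid
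$$\Lambda=\{0,h/k,\dots,(k-1)h/k\}^d,$$
where $h\in(0,1)$ is small and fixed.

The resulting design $\mu$ is supported in a fixed compact subset of the interior of $\Delta$. A ball of fixed radius around $\mu$ lies in $\mathcal M(\lambda_0,\delta)$, and $\mu\{0\}\ge2/3$. Thus
$$
f:=\mathcal F\mu=\tfrac23(1+f_1),
$$
where $f_1$ is the transform of a positive measure of mass $1/2$ on $[-1,1]^d$. On $\mathcal D$ we have $|f_1|\le3/4$.

*Step 3: the second design.* For $0<\eta<1$, the binomial series gives
$$
f^{1+\eta}-f=\eta\sum_{r\ge0}\gamma_rf_1^r,\qquad|\gamma_r|\le C .
$$
Let $\theta>0$ be a small constant. The terms with $r>\theta k$ contribute at most $C(3/4)^{\theta k}$ to the sum on $\mathcal D$. The other terms form the transform of a real signed measure on $[-\theta k,\theta k]^d$ of total variation at most $C$.

We move this measure to $\Lambda$ by interpolation. In one variable, let $l_s$ be the Lagrange polynomials for the nodes $y_s=sh/k$, $0\le s<k$. Let $|y|\le\theta k$, $|t|\le a+3$, and $|\operatorname{Im}t|\le1$. If $\theta$ is small enough and $k$ is large, the Hermite–Genocchi formula for the remainder gives
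$$
\Bigl|e^{ity}-\sum_sl_s(y)e^{ity_s}\Bigr|\le\frac{(a+3)^k(\theta k+1)^k}{k!}\,e^{\theta k+1}\le e^{-dk}.
$$
Also $\sum_s|l_s(y)|\le k\,((\theta k+1)k/h)^k\le k^{3k}$ and $|e^{ity}|\le e^{k}$. Take products over the $d$ coordinates, which gives an error at most $Ce^{-k}$, and integrate against the signed measure. We obtain a real signed measure $\varsigma$ on $\Lambda$, of total variation at most $Ck^{3dk}$, such that
$$
|f+\eta\,\mathcal F\varsigma-f^{1+\eta}|\le C\eta e^{-c_1k}\quad\text{on }\mathcal D. \tag{8}
$$
The constants $C$ and $c_1>0$ do not depend on $\eta$. Taking $t=0$ shows that the total mass of $\varsigma$ is $O(e^{-c_1k})$. We remove this mass at the origin, which preserves (8).

Now put $\eta=c_2N^{-1/2}e^{c_1k}$, where $c_2\in(0,1)$ will be chosen below. Then
$$\eta k^{3dk}\le N^{-5/16+o(1)}=o(\vartheta k^{-d}),$$
so $\mu+\eta\varsigma$ is a probability measure for large $N$. Translate it by $o(1)$ so that its mean becomes $\bar\mu$, and call the result $\nu$. For large $N$, $\nu\in\mathcal M(\lambda_0,\delta)$.

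Let $K_\mu,K_\nu$ be the logarithms of the characteristic functions of the centered laws. Since $|f|\ge1/6$ on $\mathcal D$, inequality (8), together with Cauchy's inequality for the linear terms, yields
$$
K_\nu=(1+\eta)K_\mu+\Xi,\qquad|K_\mu|\le C,\qquad|\Xi|\le Cc_2N^{-1/2}\quad\text{on }\mathcal D. \tag{9}
$$
After shrinking $\mathcal D$ slightly, which does not affect (∗), the same bounds hold for the first derivatives.

*Step 4: the two models.* The first model has design $\mu$, error density $g$, and component densities $p_m$. The second has design $\nu$, errors with characteristic function $e^{K_\mu-K_\nu}\mathcal Fg$, and component densities
$$
\tilde p_m=\bar p+\frac{p_m-\bar p}{1+\eta},
$$
where $\bar p$ is the marginal density of $\xi$ in the first model.

Apply (∗) with $S=e^{K_\mu-K_\nu}-1$. It shows that $e^{K_\mu-K_\nu}\mathcal Fg$ is the transform of a function $g(1+O(\eta))$. This function is real, has integral one, and has mean zero. Thus the second error distribution exists and satisfies (ii). Condition (iii) holds since $\eta\to0$.

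Consider the joint density of $(v-\bar\mu,\xi)$. In the first model its Fourier transform in the first variable is
$$
e^{K_\mu}\,\mathcal Fg\cdot\Bigl(\bar p(x)-i\sum_{l\le d}\partial_lK_\mu\,\bigl(p_l(x)-p_M(x)\bigr)\Bigr).
$$
In the second model it is the same expression with $\partial_lK_\mu$ replaced by $\partial_lK_\nu/(1+\eta)$. By (9) and (∗), the two densities differ at $(y,x)$ by at most $Cc_2N^{-1/2}g(y)\sum_mp_m(x)$. The first density is at least $cg(y)\sum_mp_m(x)$, because the support of $\mu$ stays away from the boundary of $\Delta$.

The $\chi^2$ divergence for one observation is therefore at most $Cc_2^2/N$. For small $c_2$, the total variation distance between the two samples is at most $1/2$. The two vectors of distribution functions are at uniform distance at least $c\eta$. Le Cam's two-point inequality gives $\mathcal R_N\ge c\eta$, which is at least $\rho_N(c')$ for some $c'>0$ and all large $N$. □

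## 4. An adaptive estimator of the density

Fix $p'\in[1,\infty)$, an integer $r_0>0$, and compactly supported orthonormal father and mother wavelets $\phi,\psi\in C^{r_0+1}$. Write $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$, and similarly for $\phi$. Let $B_{spq}(B,T)$ be the set of densities whose Besov norm $\|\cdot\|_{spq}$ is at most $B$ and whose support has diameter at most $T$. As in [5, 14], put
$$
\omega=sp-\frac{p'-p}2,\qquad s'=s-\frac1p+\frac1{p'},\qquad
\alpha=\begin{cases}s/(1+2s),&\omega\ge0,\\ s'/(1+2s-2/p),&\omega<0.\end{cases}
$$

We first estimate $M$ unknown linear combinations of the densities, and then use $\hat H$ to unmix them. Let $2^{j_1}\simeq N/\ln^5N$ and $\theta_n=v_n\mathbb 1\{|v_n|\le\ln N\}$. Define the vectors
$$
\hat\alpha_k=\frac1N\sum_n\theta_n\phi_{0k}(\xi_n),\qquad
\hat\beta_{jk}=\frac1N\sum_n\theta_n\psi_{jk}(\xi_n),\qquad
\hat U(x)=\frac1N\sum_n\theta_n\mathbb 1\{\xi_n\le x\}.
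$$
Following the idea of [14], we estimate the constant in the threshold from the data. For dyadic intervals $I$ of length $2^{-j_1}$, put
$$
\hat s_I=\frac{2^{j_1}}N\sum_n|\theta_n|^2\mathbb 1\{\xi_n\in I\},\qquad\hat C=1+\max_I\hat s_I,\qquad
\hat t=4\sqrt{\frac{\gamma Mc_0\hat C\ln N}{N}}.
$$
Here $\gamma=3p'+1$ and $c_0=\max_{g\in\{\phi,\psi\}}\|g\|_\infty^2(\operatorname{diam}\operatorname{supp}g+2)$.

Let $\hat b^m$ minimize $\sup_x|\langle b,\hat U(x)\rangle-\hat H_m(x)|$ over $b\in N^{-1}\mathbb Z^M$ with $|b|\le N$, where $\hat H$ is defined by (4). The estimator is
$$
\hat p_m=\langle\hat b^m,\hat f\rangle,\qquad
\hat f=\sum_k\hat\alpha_k\phi_{0k}+\sum_{j=0}^{j_1}\sum_k\hat\beta_{jk}\mathbb 1\{|\hat\beta_{jk}|>\hat t\}\,\psi_{jk}.
$$

**Theorem 4.1** (Adaptive estimator). *Let $J$ and $\mathcal M$ be as in Theorem 3.1, and let $\sigma,\kappa>0$. Let $1\le p\le p'$, $1/p<s\le r_0$, and $1\le q\le\infty$. There are $C$ and $N_0$ such that, for $N\ge N_0$ and every model in $\mathcal P_N(\mathcal M,\sigma,\kappa)$ with $p_1,\dots,p_M\in B_{spq}(B,T)$,*
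$$
\mathsf E\|\hat p_m-p_m\|_{p'}^{p'}\le C\Bigl(\frac{\ln N}N\Bigr)^{\alpha p'}\times
\begin{cases}1,&\omega\ne0,\\(\ln N)^{(p'/2-p/q)^+},&\omega=0.\end{cases}
$$

**Remark 4.1.** This is the rate of the adaptive estimator of [5] for pure samples, which is shown there to be optimal up to a logarithmic factor. In cases (a) and (b) of Theorem 3.1, our estimator depends only on the observations, on $p'$, and on the wavelet basis.

**Proposition 4.1** (See [5, 8]). *If $\|f\|_{spq}\le B$ and $0<s\le r_0$, then the wavelet coefficients of $f$ satisfy $\|\beta_{j\cdot}\|_{\ell_p}=c_j2^{-j(s+1/2-1/p)}$ with $\|(c_j)\|_{\ell_q}\le CB$. For arbitrary coefficients $u_{jk}$, put $\Delta_j=2^{j(1/2-1/p')}\|u_{j\cdot}\|_{\ell_{p'}}$. Then $\|\sum u_{jk}\psi_{jk}\|_{p'}\le C\sum_j\Delta_j$. If $p'\ge2$, this norm is also at most $C(\sum_j\Delta_j^2)^{1/2}$.*

*Proof of Theorem 4.1.* Throughout, $N$ is large. Since $s>1/p$, the densities are bounded by a constant. Put
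$$
Q=\frac1N\sum_n\mathsf E\,\theta_nw_n^T,\qquad f=Q\,(p_1,\dots,p_M)^T .
$$
Given $w_n$, the variables $\theta_n$ and $\xi_n$ are independent. Hence $\mathsf E\hat U=QH$, and $\hat\alpha_k,\hat\beta_{jk}$ are unbiased for the wavelet coefficients $\alpha_k,\beta_{jk}$ of $f$. Since the errors are centered, $\|Q-\Gamma_\mu\|\le(1+\sigma^2)/\ln N$. Thus $Q$ and $Q^{-1}$ are bounded, and $p_m=\langle b^m,f\rangle$ with $b^m=(Q^T)^{-1}e^m$.

*Step 1: unmixing.* By Lemma 3.1 and Theorem 3.1, with probability at least $1-e^{-c\ln^2N}$,
$$
\sup_x|\hat U-QH|\le N^{-1/2}\ln^3N,\qquad\sup_x|\hat H-H|\le\rho_N(C).
$$
On this event, comparing $\hat b^m$ with the grid point nearest to $b^m$ gives $\sup_x|\langle\hat b^m-b^m,\hat U(x)\rangle|\le\rho_N(C)$. By (iii), $\sup_x|\langle u,\hat U(x)\rangle|\ge c|u|$ for all $u$. Hence $|\hat b^m-b^m|\le\rho_N(C)$, and
$$
\|\hat p_m-p_m\|_{p'}\le C\|\hat f-f\|_{p'}+\rho_N(C). \tag{10}
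$$
If $\omega\le0$, then $p'\ge p(1+2s)>2$. It follows that $\alpha<1/2$ in all cases, so the last term in (10) is negligible.

*Step 2: the threshold.* The numbers $s_I=\mathsf E\hat s_I$ are at most $(1+\sigma^2)\max_m\|p_m\|_\infty$. The summands of $\hat s_I$ lie in $[0,\ln^{-3}N]$, and only $O(N)$ intervals meet the supports of the densities. By Bernstein's inequality, $\max_I|\hat s_I-s_I|\le1$ with probability at least $1-e^{-c\ln^3N}$. On this event,
$$
C^*:=\max\{1,\max_Is_I\}\le\hat C\le C .
$$

Let $j\le j_1$. Covering the support of $\psi_{jk}$ by the intervals $I$, we get
$$N^{-1}\sum_n\mathsf E|\theta_n|^2\psi_{jk}^2(\xi_n)\le c_0C^*.$$
Also $|\theta_n\psi_{jk}(\xi_n)|\le C\sqrt N\ln^{-3/2}N$. By Bernstein's inequality, each coordinate of $\hat\beta_{jk}-\beta_{jk}$ exceeds $2\sqrt{\gamma c_0C^*\ln N/N}$ in modulus with probability at most $2N^{-\gamma}$. The same holds for $\hat\alpha_k-\alpha_k$.

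At level $j$, only $O(2^j)$ basis functions meet the supports of the densities. For the others, both the coefficients and their estimators vanish almost surely. Consequently, outside an event of probability $O(N^{1-\gamma})$, inequality (10) holds, all the coefficient errors at levels $j\le j_1$ are at most $\hat t/2$, and
$$\hat t\asymp t:=\sqrt{\ln N/N}.$$
We always have $\|\hat f\|_{p'}\le CN$ and $|\hat b^m|\le N$. So the exceptional event contributes at most $CN^{2p'+1-\gamma}=CN^{-p'}$ to the risk.

*Step 3: the wavelet error.* This step is the standard calculation of [5]. Outside the exceptional event, the $\hat\alpha_k$ contribute $O(t)$ to $\|\hat f-f\|_{p'}$. Each thresholded coefficient differs from $\beta_{jk}$ by at most $C\min(|\beta_{jk}|,t)$. Define $\Delta_j$ as in Proposition 4.1 for the coefficients of $\hat f-f$. Then
$$
\Delta_j\le C\min\bigl\{2^{j/2}t,\ \ t^{1-p/p'}2^{-j\omega/p'}c_j^{p/p'},\ \ 2^{-js'}\bigr\},\qquad j\le j_1, \tag{11}
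$$
and $\Delta_j\le C2^{-js'}$ for $j>j_1$. In all cases $s'\ge\alpha(1+2s-2/p)>\alpha$, so the levels $j>j_1$ are negligible.

If $\omega>0$, use the first bound in (11) for $2^j\le t^{-2/(1+2s)}$ and the second for the other levels. If $\omega<0$, use the second bound for $2^j\le t^{-2/(1+2s-2/p)}$ and the third for the other levels. In both cases the sums are geometric and give $\sum_j\Delta_j\le Ct^{2\alpha}$.

If $\omega=0$, then $p'>2$ and $1-p/p'=2\alpha$. The second bound and Hölder's inequality give
$$
\Bigl(\sum_{j\le j_1}\Delta_j^2\Bigr)^{1/2}\le Ct^{2\alpha}(\ln N)^{(1/2-p/(p'q))^+}.
$$
Proposition 4.1 and (10) complete the proof. □

## 5. Examples

**Two components.** For $M=2$ we have $\lambda(\mu)=\det\Gamma_\mu/(\bar\mu^1\bar\mu^2)\ge4\det\Gamma_\mu$. The two designs in the proof of Theorem 3.2(a) have determinants $1/16$ and $1/8$. Thus, with errors in the concentrations, the condition $\det\Gamma>0$ of [14] is replaced by $\det\Gamma>1/16$, and this constant cannot be lowered.

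The concentrations $w_n^1=n/N$ used in the simulations of [14] have $\det\Gamma\to1/12$ and $\lambda\to1/3$. Theorem 4.1 therefore applies to them for errors of any finite variance.

**$M$ unknown groups.** Let $\mu=\sum_{l=1}^M\pi_l\delta_{u_l}$, where $\pi_l>0$ and the vectors $u_l\in\Delta$ are linearly independent. The numbers $y_l=\pi_le^{\langle z,u_l\rangle}$ take arbitrary nonzero complex values. The zeros of $L_\mu$ are given by $\sum_l y_l=0$, and the gradients $\sum_l y_lu_l$ at these zeros span $V_{\mathbb C}$. So $\mu$ is regular. Theorems 3.1(b) and 4.1 apply in a neighborhood of $\mu$, however small $\lambda(\mu)$ is.

**Linearly dependent components.** Assumption (iii) cannot be dropped from Theorem 3.1(a). Let $M=3$ and $p_2=p_3\ne p_1$, with $p_1\asymp p_3$. Let $X,Y,Y'$ be independent, each equal to $1/2-\eta$ with probability $1/4$ and to $\eta$ otherwise. In the first two coordinates, consider the models
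$$
w=(X,Y),\qquad\varepsilon=(Y'-\mathsf EY)\,(s,1),
$$
and
$$
w=\bigl(X+s(Y-\mathsf EY),\,Y\bigr),\qquad\varepsilon=(Y'-\mathsf EY)\,(0,1).
$$
In both, let $\xi$ have conditional density $p_3+X(p_1-p_3)$. For small $s\ne0$, both models have the form (1), with different components. Interchanging $Y$ and $Y'$ shows that the observations have the same distribution. Yet $\lambda$ is close to $3/8$ in both models when $\eta$ and $s$ are small.

## 6. Concluding remarks

Linearly independent components of a mixture can be recovered from one noisy measurement of each vector of concentrations, without knowing the distribution of the noise. The condition $\lambda>1/4$ suffices for any fixed number of components, and the constant is sharp. The errors cost a factor $\exp\{\Theta(\ln N/\ln\ln N)\}$ for the distribution functions and do not change the rate of the adaptive wavelet estimator of the densities.

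The results have several limitations. The distribution of the error must not depend on the true concentrations. The constants are obtained by compactness and are not explicit. Estimator (4) searches over a large finite set, and we make no claim about its computational efficiency. Finally, if it is known that $\sigma<1/2$, the condition $\lambda_0>1/4$ remains sufficient, but we have not determined the exact threshold as a function of $\sigma$.
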